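# PSJD: Periodic Sketched-Jacobian Descent and the Backpropagation Complexity of Conflict-Free Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-gradient methods for multi-objective optimization (MOO) can move without increasing any objective, but they backpropagate once per objective at every step. We ask how much of this cost is necessary. The task is to reach an $\epsilon$-Pareto stationary point of $S$ smooth non-convex objectives along a path on which no objective increases.

We propose Periodic Sketched-Jacobian Descent (PSJD), which uses $\tilde O(\epsilon^{-22/9})$ backpropagations and depends on $S$ only through logarithms. For deterministic algorithms, we prove that the complexity is $\tilde\Theta(\min\{S^{2/5}\epsilon^{-2},\epsilon^{-8/3}\})$. Randomization therefore gives a polynomial speedup when there are many objectives. We also prove that every algorithm, randomized or not, needs $\tilde\Omega(\min\{S^{1/4}\epsilon^{-2},\epsilon^{-7/3}\})$ backpropagations. No method can guarantee conflict-free descent at the $O(\epsilon^{-2})$ cost of single-objective training.

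## 1 Introduction

Many learning problems ask one model to do well on several losses at once. They take the form
$$\min_{x\in\mathbb R^d}F(x):=[f_1(x),\dots,f_S(x)].$$

Linear scalarization (LS) descends a fixed weighted sum. It costs one backpropagation per step, but it can increase some of the losses. The multiple gradient descent algorithm (MGDA) decreases all of them, at $S$ backpropagations per step.

Xu et al. (2024) proposed comparing such methods by their *backpropagation (BP) complexity*. Their algorithm, PSMGD, recomputes the MGDA weights every $R$ steps, and its BP complexity is independent of $S$ when $R=\Omega(S)$. In the non-convex case their guarantee is stationarity of a weighted loss, which LS also achieves. It does not say that the steps avoid conflicts. This leaves the question that motivates such methods: *how many backpropagations does it take to reach Pareto stationarity without ever increasing an objective?*

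Let $L$, $H$ and $\Delta$ bound the smoothness, gradient norm and range of each objective. Put
$$N=L\Delta/\epsilon^2,\qquad \kappa=H/\epsilon .$$

**Table 1: BP complexity for non-convex objectives with exact gradients.**

| Method | Conflict-free | BP complexity |
|---|---|---|
| LS | no | $O(N)$ |
| MGDA (Fliege et al. 2019) | yes | $O(SN)$ |
| MGDA with the game solver of Karmarkar et al. (2026) | yes | $\tilde O(\kappa^{2/3}N)$ |
| **PSJD** (Theorem 1a) | yes | $\tilde O(\kappa^{4/9}N)$ |
| **Best deterministic algorithm** (Theorems 1b, 2) | yes | $\tilde\Theta(\min\{S^{2/5},\kappa^{2/3}\}N)$ |
| **Any algorithm** (Theorem 3) | yes | $\tilde\Omega(\min\{S^{1/4},\kappa^{1/3}\}N)$ |

We make three contributions.

- PSJD lowers the objective-independent rate for conflict-free descent from $\epsilon^{-8/3}$ to $\epsilon^{-22/9}$.
- We determine the deterministic complexity up to logarithms, jointly in $S,L,H,\Delta$ and $\epsilon$. No deterministic algorithm attains the rate of PSJD.
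- Avoiding conflicts costs every algorithm a polynomial factor. The optimal objective-independent exponent lies between $21/9$ and $22/9$. We do not close this last gap.

## 2 Related works

**1) Gradient manipulation.** Common descent methods go back to Fliege and Svaiter (2000) and Désidéri (2012). Fliege et al. (2019) bounded their iteration count. L. Chen et al. (2023) studied conflict avoidance as a criterion separate from stationarity. FAMO (Liu et al. 2023), PSMGD and MARIGOLD (X. Chen et al. 2026) reduce the cost per step, but do not guarantee a conflict-free path.

**2) Matrix games.** Finding one common descent direction is a game between a ball and a simplex. Karmarkar et al. (2025, 2026) solve it with $\tilde O(\kappa^{2/3})$ matrix-vector products. Lower bounds with this exponent are known for deterministic algorithms (Kornowski and Shamir 2024) and randomized ones (Wu and Fang 2026). These results concern a single game. Along a descent path, consecutive games are close and the algorithm chooses which games it meets, so the lower bounds do not add up over steps.

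**3) Techniques we build on.** From Karmarkar et al. we take the ideas of learning the matrix while solving the game and of tying the step size to the movement; see also Monteiro and Svaiter (2012). We replace their multi-point outer loop by a penalty on the weights, similar to the second-order correction of Steinhardt and Liang (2014). We also use lazy derivatives (Doikov et al. 2023), sketched preconditioners (Pilanci and Wainwright 2016), and random rounding to reuse randomness (Saks and Zhou 1999).

Our deterministic instance is a hidden chain, as in Carmon et al. (2020) and Kornowski and Shamir. Our randomized bound uses the posterior of a Gaussian matrix, as in Braverman et al. (2020) and Wu and Fang. Zhang et al. (2026) prove a related null-space bound for Wishart queries.

## 3 Periodic sketched-Jacobian descent

### 3.1 Preliminaries

Let $J(x)\in\mathbb R^{S\times d}$ be the Jacobian of $F$, with $S\ge2$. Let $\mathcal P$ be the probability simplex in $\mathbb R^S$. Unmarked norms are Euclidean.

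**Definition 1 (Stationarity).** A point $x$ is *$\epsilon$-Pareto stationary* if $\min_{\lambda\in\mathcal P}\|J(x)^\top\lambda\|\le\epsilon$.

**Definition 2 (Conflict-free descent).** A polygonal path is *conflict-free* if every $f_s$ is non-increasing along it. Given $x_0$, an algorithm must output a conflict-free path from $x_0$ to an $\epsilon$-Pareto stationary point. It may query points off the path.

**Definition 3 (BP complexity).** A *pass* takes any $x,v\in\mathbb R^d$ and $\lambda\in\mathbb R^S$, and returns $F(x)$, $J(x)^\top\lambda$ and $J(x)v$. The BP complexity of an algorithm is its worst-case number of passes.

A pass costs $O(1)$ backpropagations, since $J(x)v$ is the gradient of $\lambda\mapsto\langle J(x)^\top\lambda,v\rangle$. Other computation is not counted.

### 3.2 A pedagogical example

Near the origin of $\mathbb R^2$, take $f_1=-2\epsilon x_1+Hx_2+Lx_1x_2$ and $f_2=-2\epsilon x_1-Hx_2$. At the origin, MGDA uses the weights $(\frac12,\frac12)$ and moves to a point $(\alpha,0)$.

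*Observation 1: Stable weights need not give a safe direction.* The optimal weights have changed by only $O(L\alpha/H)$. Yet the old weights now give the direction $(2\epsilon,-L\alpha/2)$. This direction increases $f_2$ once $\alpha>8\epsilon^2/(HL)$, which is a fraction $8/\kappa$ of the natural step length $\epsilon/L$.

*Observation 2: An old Jacobian remains informative.* After $R$ natural steps, each row of $J$ has moved by at most $R\epsilon$. We therefore keep information about the Jacobian, and use it to recompute the direction cheaply at every step.

### 3.3 PSJD

**Algorithm 1: PSJD.** The parameters are a period $R$ and a cap $\bar\eta\in(0,1]$. For $k=0,1,\dots$:

1. If $R$ divides $k$, set the anchor matrix $M=J(x_k)/\epsilon$.
2. Run Algorithm 2 with $J=J(x_k)/\epsilon$ and $\rho=R$.
3. If it reports "stationary", stop. If it returns $v$, set $x_{k+1}=x_k+\frac{\epsilon}{15L}v$.

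**Algorithm 2: Direction.** The rows $E_s$ of $E=J-M$ must have norm at most $\rho$, where $\rho\ge1$. Let $\Gamma=1+\ln S$. Start with $w=u=0\in\mathbb R^d$, $\pi=0\in\mathbb R^S$, $\Lambda=0$ and the subspace $\mathcal U=\{0\}$. Keep the restriction of $E$ to $\mathcal U$ stored. For $i=1,2,\dots$:

1. Let $\lambda\in\mathcal P$ be proportional to $\exp(Ju-\pi/4)$. Add $w$ and $E^\top\lambda$ to $\mathcal U$. Let $P$ be the projector onto $\mathcal U$, and put $\hat J=M+EP$.
2. For a pair $(\eta,w')$, define $\lambda'\in\mathcal P$, $e$ and $\tau\ge0$ by
$$\lambda'_s\propto\lambda_s\exp(\eta(\hat Jw')_s),\qquad e=w'-w+\eta\hat J^\top\lambda',\qquad \tau^2=\|w'-w\|^2+\|\sqrt{\lambda'}-\sqrt\lambda\|^2.$$
Find a pair with $0<\eta\le\bar\eta$, $\|e\|\le\frac1{2i}$ and $\eta\rho\tau\le\frac1{10}$, such that either $\eta=\bar\eta$ or $\eta\rho\tau\ge\frac1{20}$.
3. Add $w'$ and $E^\top\lambda'$ to $\mathcal U$. With $P^+$ the new projector, put $c_s=\|(P^+-P)E_s\|^2/\rho^2$.
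4. Update $u\leftarrow u+\eta w'$, $\;w\leftarrow w-\eta J^\top\lambda'$, $\;\pi\leftarrow\pi+c$, $\;\Lambda\leftarrow\Lambda+\eta$.
5. If $\max_s(Ju)_s\le-\Gamma$, return $u/\|u\|$. Otherwise, if $\Lambda\ge2\sqrt\Gamma$, report "stationary".

A product with $M$ costs one pass at the anchor point. Apart from Line 2, an iteration therefore costs $O(1)$ passes.

The *deterministic version* stores $M$, which makes Line 2 free. The *sketched version* stores only $M\Omega$, where $\Omega\in\mathbb R^{d\times b}$ has independent $\mathcal N(0,1/b)$ entries. It uses this sketch to precondition Line 2, as specified in Appendix A.2.

### 3.4 Complexity analysis

**Assumption 1 (Smoothness).** Each $\nabla f_s$ is $L$-Lipschitz.

**Assumption 2 (Boundedness).** Each $f_s$ takes values in an interval of length $\Delta$, and $\|\nabla f_s\|\le H$.

Smoothness and bounded range imply $\|\nabla f_s\|^2\le2L\Delta$. So we assume $1\le\kappa\le\sqrt{2N}$ throughout. Tildes hide powers of $\log(2SN)$.

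**Theorem 1 (Upper bounds).** Under Assumptions 1–2, in every dimension:

(a) The sketched version solves conflict-free descent with probability at least $0.99$, using $\tilde O(\kappa^{4/9}N)$ passes.

(b) A deterministic algorithm solves it using $O(\min\{S^{2/5},\kappa^{2/3}\}\,N\log^{2/3}S)$ passes.

In the next two theorems, $S$ and $\kappa$ exceed an absolute constant and the dimension is sufficiently large.

**Theorem 2 (Deterministic algorithms).** Every deterministic algorithm for conflict-free descent under Assumptions 1–2 needs $\Omega(Nr/\log r)$ passes, where $r=\min\{(S/\log S)^{2/5},\kappa^{2/3}\}$.

**Theorem 3 (Randomized algorithms).** Every algorithm that solves conflict-free descent under Assumptions 1–2 with probability at least $2/3$ needs $\Omega(Nr/\log r)$ passes, where $r=\min\{S^{1/4},\kappa^{1/3}\}$.

**Remark 1.** Fix $L,H,\Delta$, and let $S$ be a polynomial in $1/\epsilon$ of degree at least two. The deterministic complexity is then $\tilde\Theta(\epsilon^{-24/9})$. The randomized complexity lies between $\tilde\Omega(\epsilon^{-21/9})$ and $\tilde O(\epsilon^{-22/9})$. Randomization does not improve the exponent for a single game, so the gain comes from sharing work between steps.

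**Remark 2.** Exact gradients are stochastic gradients of variance zero, so Theorem 3 also constrains stochastic methods. It does not contradict the analysis of PSMGD. It shows that no choice of weights, periods or sampling rule can add a conflict-free guarantee while keeping the single-objective cost in the noiseless case.

## 4 Hard instances

Stationary points are easy to find, so a lower bound must keep conflict-free paths away from them. We use a clock coordinate and a constant number of oscillating objectives to confine every conflict-free path to a tube. Inside the tube, a common descent direction exists until the clock runs out.

The tube passes through phases of $m$ gates each. To cross a gate, the path must follow an approximate null vector of a hidden matrix whose rows have norm $O(m)$. Smoothness allows this matrix to be replaced after $\tilde O(m)$ units of time.

Against deterministic algorithms, each gate costs about $m^{2/3}$ passes. Against randomized algorithms, the $m$ gates of a phase cost about $m^{4/3}$ passes together.

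## 5 Conclusion

Conflict-free descent is polynomially cheaper than MGDA and polynomially more expensive than scalarization. With many objectives, a periodically refreshed random sketch beats every deterministic method. These are worst-case query bounds, and we make no claim about running time in practice. The exact randomized exponent and the extension of PSJD to noisy gradients remain open.

## References

- Braverman, M.; Hazan, E.; Simchowitz, M.; Woodworth, B. 2020. The gradient complexity of linear regression. *COLT*.
- Carmon, Y.; Duchi, J.; Hinder, O.; Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.*
- Chen, L.; Fernando, H.; Ying, Y.; Chen, T. 2023. Three-way trade-off in multi-objective learning. *NeurIPS*.
- Chen, X.; et al. 2026. Feed $m$ birds with one scone. arXiv:2603.07389.
- Davidson, K.; Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
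- Désidéri, J.-A. 2012. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*
- Doikov, N.; Chayti, E. M.; Jaggi, M. 2023. Second-order optimization with lazy Hessians. *ICML*.
- Fliege, J.; Svaiter, B. F. 2000. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*
- Fliege, J.; Vaz, A. I. F.; Vicente, L. N. 2019. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*
- Karmarkar, I.; O'Carroll, L.; Sidford, A. 2025. Solving zero-sum games with fewer matrix-vector products. *FOCS*.
- Karmarkar, I.; O'Carroll, L.; Sidford, A. 2026. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- Kornowski, G.; Shamir, O. 2024. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- Liaw, C.; Mehrabian, A.; Plan, Y.; Vershynin, R. 2017. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
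- Liu, B.; Feng, Y.; Stone, P.; Liu, Q. 2023. FAMO: Fast adaptive multitask optimization. *NeurIPS*.
- Lu, H.; Freund, R.; Nesterov, Y. 2018. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*
- Monteiro, R.; Svaiter, B. F. 2012. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*
- Pilanci, M.; Wainwright, M. 2016. Iterative Hessian sketch. *JMLR*.
- Saks, M.; Zhou, S. 1999. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*.
- Steinhardt, J.; Liang, P. 2014. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*.
- Wu, W.; Fang, C. 2026. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- Xu, M.; Ju, P.; Liu, J.; Yang, H. 2024. PSMGD: Periodic stochastic multi-gradient descent for fast multi-objective optimization. arXiv:2412.10961.
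- Zhang, H.; et al. 2026. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.

## Appendix A: Proofs

### A.1 Auxiliary lemma

**Lemma 1.** Algorithm 2 stops within $O((\rho\Gamma)^{2/3}+\sqrt\Gamma/\bar\eta)$ iterations, and $\|w\|\le2\sqrt\Gamma$ at the start of each. If it reports "stationary", then $\min_{\lambda\in\mathcal P}\|J^\top\lambda\|\le1$. If it returns $v$, then $\max_s(Jv)_s\le-1/15$.

*Proof.* The projectors $P^+-P$ of different iterations are mutually orthogonal. Hence all entries of $c$ and $\pi$ lie in $[0,1]$. Consider the potential
$$\Phi=\tfrac12\|w\|^2+\ln\sum_s\exp\big((Ju)_s-\pi_s/4\big).$$

Fix an iteration, and write $w^+$ for the updated $w$. Let $E^\perp=J-\hat J=E(I-P)$ and $\bar c=\langle\lambda',c\rangle$. Lines 1 and 3 give
$$E^\perp w'=E(P^+-P)(w'-w),\qquad (E^\perp)^\top\lambda'=(P^+-P)E^\top(\lambda'-\lambda).$$
With $h_s=|\sqrt{\lambda'_s}-\sqrt{\lambda_s}|$, we have $|\lambda'_s-\lambda_s|\le2h_s\sqrt{\lambda'_s}+h_s^2$. Cauchy–Schwarz and $\eta\rho\tau\le0.1$ now yield
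$$\eta|(E^\perp w')_s|\le0.1\sqrt{c_s},\qquad \eta\|(E^\perp)^\top\lambda'\|\le0.1\,(2\sqrt{\bar c}+\tau).\tag{1}$$

Put $l=c/4-\eta E^\perp w'$, so that $|l_s|\le0.35\sqrt{c_s}$. Since $\exp(-l_s)\le1-l_s+l_s^2$, the second term of $\Phi$ changes by
$$\eta\lambda'^\top\hat Jw'-\mathrm{KL}(\lambda'\|\lambda)+\ln\langle\lambda',\exp(-l)\rangle\le\eta\lambda'^\top Jw'-\mathrm{KL}(\lambda'\|\lambda)-0.12\,\bar c .$$
The first term changes by
$$-\eta\lambda'^\top Jw'-\tfrac12\|w'-w\|^2+\tfrac12\|w^+-w'\|^2 .$$
Here $w^+-w'=-\eta(E^\perp)^\top\lambda'-e$. By (1), $\frac12\|w^+-w'\|^2\le0.08\bar c+0.02\tau^2+\|e\|^2$. Also $\mathrm{KL}(\lambda'\|\lambda)\ge\|h\|^2$. So $\Phi$ changes by at most $-0.4\tau^2+\|e\|^2$.

Initially $\Phi=\ln S$, and $\sum_i\|e_i\|^2\le1/2$. Writing $Z=-\max_s(Ju)_s$, we obtain after every iteration
$$\tfrac12\|w\|^2+0.4\sum_i\tau_i^2\le\Gamma+Z.\tag{2}$$

*Iteration count.* Before the last iteration, $Z<\Gamma$. Hence $\|w\|\le2\sqrt\Gamma$, $\sum\tau_i^2\le5\Gamma$ and $\sum\eta_i<2\sqrt\Gamma$. At most $2\sqrt\Gamma/\bar\eta$ of these iterations have $\eta=\bar\eta$. By Hölder's inequality, the others number at most
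$$\sum_i(20\rho\eta_i\tau_i)^{2/3}\le(20\rho)^{2/3}\Big(\sum_i\eta_i\Big)^{2/3}\Big(\sum_i\tau_i^2\Big)^{1/3}=O((\rho\Gamma)^{2/3}).$$

*Output.* We have $w=-\Lambda J^\top\bar\lambda$, where $\bar\lambda\in\mathcal P$ is a weighted average of the $\lambda'_i$. If the report is "stationary", (2) gives $\|w\|\le2\sqrt\Gamma\le\Lambda$, as required.

Otherwise $Z\ge\Gamma$. Then (2) gives $\|w_i'\|\le2\sqrt\Gamma+\sqrt{5Z}\le5\sqrt Z$ for all $i$. Since $\Lambda\le3\sqrt\Gamma$, we get $\|u\|\le15Z$. ∎

### A.2 Proof of the upper bounds (Theorem 1)

By smoothness, the rows of $J-M$ have norm at most $R$. At distance $\alpha\le\epsilon/(15L)$ along a step, every objective has slope at most $-\epsilon/15+L\alpha\le0$. So the path is conflict-free, and each step lowers every objective by at least $\epsilon^2/(450L)$. There are at most $450N$ steps, and the last point is $\epsilon$-Pareto stationary.

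**The exact solution of Line 2.** As a function of $w'$, the residual $e$ is the gradient of the 1-strongly convex function
$$\tfrac12\|w'-w\|^2+\ln\langle\lambda,\exp(\eta\hat Jw')\rangle .$$
It has a unique zero $w(\eta)$, which is continuous in $\eta$. Comparing optimality conditions gives $w(\eta)=w-\eta\hat J^\top\mu(\eta)$, where $\mu(\eta)$ minimizes
$$\Psi(\mu)=\tfrac12\|w-\eta\hat J^\top\mu\|^2+\mathrm{KL}(\mu\|\lambda)\quad\text{over }\mathcal P.$$
Let $\chi(\eta)$ be the value of $\eta\rho\tau$ at $(\eta,w(\eta))$. It is continuous and $\chi(0)=0$, so Line 2 has a solution with $e=0$.

**Part (b).** Take $\bar\eta=1$. If $S^{3/5}\le\kappa$, take $R=\lceil S^{3/5}\rceil$, which is $O(N)$, and store each anchor using $S$ passes. The total cost is $O(SN/R+N(R\Gamma)^{2/3})$. If $S^{3/5}>\kappa$, use $M=0$ and $\rho=\kappa$ instead. Both cases give the stated bound.

**Part (a).** Take
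$$R=\lceil\kappa^{2/3}\rceil,\qquad\bar\eta=\kappa^{-4/9},\qquad b=\lceil C\kappa^{10/9}\ln(2SN)\rceil,$$
with $C$ a large constant. Below, "poly" denotes a quantity bounded by $(2SN)^{O(1)}$. The rows of every $\hat J$ have norm at most $3\kappa$.

The difficulty is that $\hat J$ could depend on $\Omega$. We first define a run that does not use $\Omega$, and then reproduce that run cheaply.

*Step 1: The ideal run.* A *trial* at $\eta$ rounds each coordinate of $\mu(\eta)$ down to a grid of spacing $\nu$, with a fresh uniform random shift. With $\tilde\mu$ the result, it sets $w'=w-\eta\hat J^\top\tilde\mu$. Thus $\|w'-w(\eta)\|\le3\kappa S\nu$.

The map $a\mapsto\sqrt{\operatorname{softmax}(a)}$ is 1-Lipschitz from $\ell_\infty$ to $\ell_2$, and $\|w(\eta)\|\le2\sqrt\Gamma+3\kappa$. So $e$ and $\eta\rho\tau$ are poly-Lipschitz in $(\eta,w')$ on the relevant bounded set. Strong convexity then makes $w(\eta)$ and $\chi(\eta)$ poly-Lipschitz in $\eta$.

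Choose $\nu=1/\mathrm{poly}$ so that every trial has $\|e\|\le1/(2i)$ and $|\eta\rho\tau-\chi(\eta)|\le0.01$.

Accept the trial at $\bar\eta$ if its value $\eta\rho\tau$ is at most $1/10$. Otherwise bisect $[0,\bar\eta]$ until a trial has value in $[1/20,1/10]$. While the bisection continues, $\chi$ differs by at least $0.03$ between the two endpoints. It therefore ends after $\tilde O(1)$ trials.

This implements Line 2. The whole ideal run has at most poly trials and is independent of $\Omega$.

*Step 2: Two likely events.* We use the matrix deviation inequality (Liaw et al. 2017). For a bounded symmetric set $\mathcal T\subset\mathbb R^d$ of Gaussian width $\mathrm w(\mathcal T)$, with probability at least $1-2\exp(-\beta^2)$,
$$\sup_{a\in\mathcal T}\big|\|\Omega^\top a\|-\|a\|\big|\le\frac{O(1)}{\sqrt b}\Big(\mathrm w(\mathcal T)+\beta\sup_{a\in\mathcal T}\|a\|\Big).$$
Apply it to $\mathcal T=\{\hat J^\top z:\|z\|_1\le1\}$, whose width is $O(\kappa\sqrt{\ln S})$. By independence and a union bound, with probability at least $0.995$ every $\hat J$ of the ideal run satisfies
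$$\big|\|\Omega^\top\hat J^\top z\|-\|\hat J^\top z\|\big|\le\|z\|_1/\bar\eta\quad\text{for all }z.\tag{3}$$
For a suitable $\xi=\nu/\mathrm{poly}$, with probability at least $0.995$ every coordinate of every $\mu(\eta)$ in the ideal run is more than $\xi$ away from its grid. Assume both events.

*Step 3: Reproducing a trial.* The matrix $\hat J\Omega=M\Omega+(EP)\Omega$ is known. So is the function
$$\Upsilon(\mu)=\tfrac{\eta^2}2\|\Omega^\top\hat J^\top\mu\|^2+\sum_s\mu_s\ln\mu_s .$$
Since $\sum_sz_s^2/\mu_s\ge\|z\|_1^2$ on $\mathcal P$, inequality (3) gives $\frac13\nabla^2\Upsilon\preceq\nabla^2\Psi\preceq3\nabla^2\Upsilon$.

Let $B$ be the Bregman divergence of $\Upsilon$. From the uniform vector $\mu_0$, iterate
$$\mu_{j+1}=\arg\min_{\mu\in\mathcal P}\ \langle\nabla\Psi(\mu_j),\mu\rangle+3B(\mu,\mu_j).$$
Each iteration costs $O(1)$ passes. As in Lu et al. (2018), the three-point inequality gives
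$$0\le\Psi(\mu_{j+1})-\Psi(\mu(\eta))\le(3-\tfrac13)B(\mu(\eta),\mu_j)-3B(\mu(\eta),\mu_{j+1}).$$
The divergence starts at most poly and contracts by a factor $8/9$. By Pinsker's inequality, $\|\mu_j-\mu(\eta)\|_1\le\xi$ for a fixed $j=\tilde O(1)$. Then $\mu_j$ and $\mu(\eta)$ round to the same vector.

The sketched version uses this $\mu_j$ in place of $\mu(\eta)$, and aborts if it exceeds the iteration bounds of the ideal run. On the two events, induction over trials shows that it coincides with the ideal run. Since $R=O(N)$, its cost is
$$O(bN/R)+N\cdot\tilde O(R^{2/3}+1/\bar\eta)=\tilde O(\kappa^{4/9}N).\qquad∎$$

### A.3 A template for hard instances

Notation is reset here. The integer $m$ exceeds an absolute constant, $C_0=120$, and $\delta=1/(30C_0)$.

Call a matrix $A$ with $n$ rows, acting on triples $(p,q,y)$ with $p,q\in\mathbb R^m$, *admissible* if:

- **(A1)** Its rows have norm at most $C_0m$.
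- **(A2)** For all $p,q$ there is $y$ with $\|y\|\le C_0(\|p\|+\|q\|)$ and $\|A(p,q,y)\|_\infty\le C_0\|p-q\|$.
- **(A3)** For all $p,q,y$, we have $20\|p-q\|_\infty\le\|A(p,q,y)\|_\infty$.

**Variables.** Take admissible matrices $A^1,\dots,A^\Pi$. The variables are a clock $t\in\mathbb R$ and blocks $z^i=(p^i,q^i,y^i)$ for $i\le\Pi$. Write $p,q,y$ for the concatenations. The starting point is $0$.

Let $\ell=2m+4+2\lceil20m\ln(2m^2)\rceil$ and $T=\Pi\ell$. *Phase* $i$ is the clock interval $[(i-1)\ell,i\ell)$. Let $I_i$ be its closed middle subinterval of length $2m+4$. For $K\le m$, *gate* $g=(i,K)$ has start time $t_g=\min I_i+2K$ and coordinates $p_g=p^i_K$, $q_g=q^i_K$.

**Building blocks.** Let $\sigma(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Define
$$\gamma_g(t)=\sigma(t-t_g),\qquad b_g(t)=\sigma(t-t_g-1)-\sigma(t-t_g-3),$$
$$\phi_i(t)=\sigma\big(2e^{-\operatorname{dist}(t,I_i)/(20m)}-m^{-2}\big).$$
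The function $\phi_i$ equals $1$ near $I_i$ and vanishes outside phase $i$. Its derivative is $O(m^{-2})$-Lipschitz. From $u\sigma'(u)\le2\sigma(u)$ we get
$$|\phi_i'|\le\phi_i/(10m)+m^{-3}.\tag{4}$$

With $q_-=\max(-q,0)$ taken entrywise, define
$$D=\|p-\gamma(t)\|^2+\|q_-\|^2+\|(q-\gamma(t))_+\|^2+\sum_gb_g(t)\big(1-\sigma(2q_g)\big).$$

Fix a smooth non-decreasing $\theta$ that is the identity on $[0,\frac14]$ and constant on $[1,\infty)$. Put $Z=2C_0m^2/\delta$. Fix a smooth odd $\zeta$ that is the identity on $[-Z,Z]$, with $|\zeta|\le2Z$, $0\le\zeta'\le1$ and $|\zeta''|=O(1/Z)$. Set
$$h_\star=\delta^{-2}\theta(D),\qquad h_0=\zeta\big(\delta\sqrt{1+\|y\|^2}\big),\qquad h_{\pm s}=\pm\sum_i\phi_i(t)\,\zeta\big((A^iz^i)_s\big)\quad(1\le s\le n).$$
Give $h_\star$ the frequency $\omega=1$, and all the others $\omega=1/m$.

**Objectives.** Let $\psi(t)=e^{-\operatorname{dist}(t,[0,T])}$. The first objective is $-\int_0^t\psi$. It forces $t$ to be non-decreasing on conflict-free paths.

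For each function $h$ above and each $a\in\{0,1,2,3\}$, put $\vartheta_a(t)=\omega t+a\pi/2$ and $\beta_a=e^{\sin\vartheta_a}$. Include the objective
$$f_{h,a}=\beta_a(t)\,h-\int_0^t\psi\,\beta_a\,(1.4-\cos\vartheta_a).$$
This gives $8n+9$ objectives. Repeat the first one to reach $S$.

All objectives are $O(1)$-smooth, with gradient norm $O(m)$ and range $O(T+m^2)$. To see this, note that only $O(1)$ gates have $\gamma_g'\ne0$ or $b_g\ne0$ at any time. So $h_\star$ has value, gradient and smoothness $O(1)$. Every other $h$ has value $O(m^2)$, gradient $O(m)$ and smoothness $O(1)$, and for these $\beta_a'=O(1/m)$ and $\beta_a''=O(1/m^2)$.

Dots denote derivatives along a path or direction.

**Lemma 2.**

(i) On a conflict-free path from $0$, every $h$ satisfies $h\le1/\omega$ and $\dot h\le1.4\,\dot t$.

(ii) Suppose $t\in[0,T]$ and $h\ge-1/\omega$. Any direction with $\dot t=1$ and $\dot h+\omega h\le0.3$ has $\dot f_{h,a}\le-1/30$ for all $a$.

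*Proof.* We have
$$\dot f_{h,a}/\beta_a=\dot h+\dot t\,\big[\omega h\cos\vartheta_a-\psi\,(1.4-\cos\vartheta_a)\big].$$
In (i) this gives $\dot h\le\dot t\,[1.4-(1+\omega h)\cos\vartheta_a]$. Averaging over $a$ yields $\dot h\le1.4\dot t$. Some $a$ has $\cos\vartheta_a\ge0.7$, so $\dot h\le0$ whenever $\omega h\ge1$. Since $\omega h<1$ initially, $\omega h$ never exceeds $1$.

In (ii), the displayed expression is at most $-0.1-(1+\omega h)(1-\cos\vartheta_a)\le-0.1$, and $\beta_a\ge1/3$. ∎

**Lemma 3.** There is an absolute constant $c_1>0$ such that, on every conflict-free path from $0$:

(i) $\|p-\gamma(t)\|\le\delta$ throughout;

(ii) $\|A^i\dot z^i\|_\infty\le1.4\,\dot t$ while $t\in I_i$;

(iii) no point with $t\le T$ is $c_1$-Pareto stationary.

*Proof.* Lemma 2(i) gives $D\le\delta^2$, $\|y\|\le m/\delta$ and $|h_{\pm s}|\le m$. This proves (i). It also gives $\|p^i\|,\|q^i\|\le2\sqrt m$, and hence $\|z^i\|<2m/\delta$. So $\zeta$ acts as the identity near the path, and (ii) follows from Lemma 2(i).

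Next we show that the last sum in $D$ vanishes near the path. When $t=t_g$, we have $q_g-p_g\ge-2\delta$. By (ii) and (A3), this difference changes by at most $0.28$ while $t\le t_g+4$. For $t\in[t_g+1,t_g+4]$, which is the support of $b_g$, we therefore have $q_g\ge1-3\delta-0.28>1/2$.

Now fix a point of the path with $t\le T$. Let $i$ be its phase, with $i=\Pi$ if $t=T$. Choose
$$\dot t=1,\qquad\dot p=\gamma'-\tfrac12(p-\gamma),\qquad\dot q=\gamma'+\tfrac12q_--\tfrac12(q-\gamma)_+ .$$
Since $\gamma,\gamma'\ge0$, we get $\dot D\le-D$. Thus $\dot h_\star+h_\star\le0$. Also $\|\dot p\|,\|\dot q\|\le2$ and $\|\dot p-\dot q\|\le\delta$.

Put $\hat p=\dot p^i+p^i/m$ and $\hat q=\dot q^i+q^i/m$. Both have norm at most $3$, and $\|\hat p-\hat q\|\le\delta+4/\sqrt m$. Take $\hat y$ from (A2), and set $\dot y=-y/m+\hat y$, with $\hat y$ placed in block $i$. Then
$$\dot h_0+h_0/m\le\delta(6C_0+1)\le0.3 .$$
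Moreover $\dot z^i+z^i/m=(\hat p,\hat q,\hat y)$. By (A2) and (4), for large $m$,
$$|\dot h_{\pm s}+h_{\pm s}/m|\le C_0(\delta+4/\sqrt m)+0.1+Z/m^3\le0.3 .$$
By Lemma 2(ii), all objectives decrease at rate at least $1/30$ in this direction. The direction has norm $O(1)$, which proves (iii). ∎

**Scaling.** Let $C_1=O(1)$ be the smoothness constant above. Replace each $f$ by $x\mapsto(\epsilon\nu/c_1)f(x/\nu)$, where $\nu=C_1\epsilon/(c_1L)$. The new objectives are $L$-smooth, with gradient norm $O(m\epsilon)$ and range $O((T+m^2)\epsilon^2/L)$. The threshold $c_1$ becomes $\epsilon$.

Recall that $\kappa^2\le2N$. For a small absolute constant $c$, Assumptions 1–2 therefore hold whenever
$$m\le c\kappa,\qquad 8n+9\le S,\qquad\Pi=\lfloor cN/\ell\rfloor=\Omega\big(N/(m\log m)\big).\tag{5}$$
We work with the unscaled instance below. A pass depends on $A^i$ only if its clock lies in phase $i$.

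### A.4 Proof for deterministic algorithms (Theorem 2)

A backpropagation can combine all the objectives. The next lemma hides each new link of a chain from all earlier combinations, while keeping every row short.

Consider two kinds of request. *Forbid$(\lambda)$* requires all later outputs to be orthogonal to $\lambda\in\mathbb R^n$. *Emit$(K)$* asks for an output $v\in\mathbb R^n$, which is assigned to group $K$. The *load* of row $s$ is
$$\sum_vv_s^2+\sum_K\Big(\sum_{v\text{ in group }K}v_s\Big)^2 .$$

**Lemma 4.** Suppose $n>5n_0(1+\log_2n)$. Up to $n_0$ requests of each kind can be served online so that all loads stay at most $9$. Moreover, each output has a private row, where it equals $\pm1$ and all other outputs vanish.

*Proof.* Maintain a set $\mathcal C\subseteq[n]$ and vectors $(a_s)_{s\in\mathcal C}$ such that $a_s$ agrees with the basis vector $e_s$ on $\mathcal C$. Initially $\mathcal C=[n]$. The Gram determinant $G$ of these vectors starts at $1$ and is always at least $1$.

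An *elimination* with pivot $k$ removes $k$ from $\mathcal C$ and replaces each remaining $a_s$ by $a_s-\alpha_sa_k$, for chosen coefficients $\alpha_s$. It preserves the invariant and shrinks the span. It divides $G$ by the squared distance from $a_k$ to the new span.

*Serving Forbid$(\lambda)$.* Do nothing if $\lambda$ is orthogonal to the span. Otherwise choose $k$ maximizing $|\langle\lambda,a_k\rangle|$, and eliminate with $\alpha_s=\langle\lambda,a_s\rangle/\langle\lambda,a_k\rangle$. The new span is orthogonal to $\lambda$. It is also orthogonal to $e_k+\sum_s\alpha_se_s$, which has squared norm at most $n$ and inner product $1$ with $a_k$. So $G$ grows by a factor of at most $n$.

*Serving Emit$(K)$.* While some $\|a_k\|^2>2$, eliminate $k$ with $\alpha_s=\langle a_s,a_k\rangle/\|a_k\|^2$. Each such step at least halves $G$. Then choose any $k\in\mathcal C$ and output $\pm a_k$. Pick the sign so that its inner product with the current sum of group $K$ is non-positive. Finally, forbid $e_s$ for every row $s$ whose load has just become at least $1$. This includes row $k$, which is therefore private.

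*Counting.* An output raises the square root of any one load by at most $2$, and a load is frozen once it is at least $1$. So no load exceeds $9$. An output raises the total load by at most $4$, so at most $4n_0$ rows are forbidden. Hence there are at most $5n_0$ Forbid operations and at most $5n_0\log_2n$ halvings. Thus $\mathcal C$ never becomes empty. ∎

**The matrices.** For an integer $r$, let $m=\lceil r^{3/2}\rceil$, $n_0=m(r+1)$ and $n=\lfloor(S-9)/8\rfloor$. Take the largest $r$ allowed by (5) and Lemma 4. It has the order stated in Theorem 2.

Within one phase, give gate $K$ the scaled coordinates
$$\xi_{K,0}=p_K,\qquad\xi_{K,l}=\sqrt r\,y_{K,l}\quad(0<l<r),\qquad\xi_{K,r}=q_K.$$
With outputs $v_{K,l}$ of group $K$ from Lemma 4, set
$$Az=20r\sum_{K=1}^m\sum_{l=1}^rv_{K,l}\,(\xi_{K,l-1}-\xi_{K,l}).$$
This matrix is admissible:

- The map from $z$ to the differences has norm at most $2\sqrt r$. So each row has norm at most $120r^{3/2}$, which gives (A1).
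- Interpolating $\xi_{K,\cdot}$ linearly gives $\|y\|\le\|p\|+\|q\|$ and $Az=20\sum_K(p_K-q_K)\sum_lv_{K,l}$. The load bound gives (A2).
- The private rows give $20r|\xi_{K,l-1}-\xi_{K,l}|\le\|Az\|_\infty$. Summing over $l$ gives (A3).

**The adversary.** Order the $n_0$ coordinates of each phase lexicographically by $(K,l)$. Realize the $j$-th unscaled coordinate as $\langle u_j,x\rangle$. The vectors $u_j$ of all phases are orthonormal and orthogonal to the clock axis. Lemma 3 is unaffected by this embedding.

The $u_j$ are chosen online, each orthogonal to all points and directions queried up to that moment. Each phase runs its own copy of Lemma 4. At the $j$-th pass whose clock lies in a given phase, for $j\le n_0$, do the following in that phase.

1. Choose $u_j$. Coordinates $j,j+1,\dots$ of the current query point and direction are then zero.
2. If $j$ is the index of $(K,l)$ with $l\ge1$, emit $v_{K,l}$. Now $A$ is determined on the query point and direction. So the function values and the Jacobian-vector product are determined.
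3. Let $\tilde\lambda\in\mathbb R^n$ be the partial derivative of $\lambda^\top F$ with respect to the vector $Az$ at the query. It is now determined. Forbid $\tilde\lambda$.

We must check that the gradient of $\lambda^\top F$ is determined and has no component along any unchosen $u$, in any phase.

- The contribution $A^\top\tilde\lambda$ involves only links already emitted, by item 3.
- The gradient of $h_0$ is proportional to $y$, which vanishes on unchosen coordinates.
- We have $\partial D/\partial q_g=0$ at $q_g=0$.
- At $p_g=0$, we have $\partial h_\star/\partial p_g\ne0$ only if $\gamma_g(t)>0$ and $D<1$. This forces $t\in(t_g,t_g+1)$, so $g$ belongs to the queried phase. If $g$ is its first gate, then $p_g$ has index $1$. Otherwise the preceding gate $g'$ has $b_{g'}(t)=1$, and $D<1$ forces $q_{g'}\neq0$. Then $q_{g'}$ has index less than $j$, so $p_g$ has index at most $j$.

All answers are therefore consistent with every completion of the construction.

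Suppose the algorithm always stops within $\Pi(m-1)(r+1)$ passes. Then in some phase the vector for $p_m$ is still unchosen. Choose it orthogonal to the endpoint of the output path as well, and complete the instance.

The endpoint has $p_m=0$ in that phase. By Lemma 3, a valid endpoint has $t>T$, and hence $p_g\ge1-\delta$ for every gate. This is a contradiction. By (5), $\Pi(m-1)(r+1)=\Omega(Nr/\log r)$. ∎

### A.5 Proof for randomized algorithms (Theorem 3)

For an integer $r$, let $m=r^3$, $k=r^4$ and $n=k+2m$. Take the largest $r$ allowed by (5). It has the order stated in Theorem 3. Below, $o(1)$ refers to large $r$.

Let $X\in\mathbb R^{k\times(k+4m)}$ have independent $\mathcal N(0,1/k)$ entries. With $\eta=6000/r$, define
$$\Sigma=\eta(\eta^2I+X^\top X)^{-1},\qquad\Sigma'=\eta(\eta^2I+XX^\top)^{-1},\qquad a=\operatorname{tr}\Sigma'/k.$$

**Lemma 5.** Suppose an algorithm makes at most $Q'$ adaptive products with $X$ or $X^\top$. Let $P$ project onto the span of the vectors it multiplies by $X$. Then
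$$\mathbb E[a\operatorname{tr}(P\Sigma)]\le Q'+1/(4\eta^2).$$
Also, $\mathbb E\operatorname{tr}\Sigma\le2k$, and $a\ge1/2$ with probability $1-o(1)$.

*Proof.* Put $Y=X^\top(\eta^2I+XX^\top)^{-1}$. Then $I=\eta\Sigma'+XY$ and $\|Y\|_{\rm op}\le1/(2\eta)$. Differentiating the inverse gives, in any orthonormal bases,
$$\partial Y_{ji}/\partial X_{ij}=\Sigma'_{ii}\Sigma_{jj}-Y_{ji}^2 .$$
Gaussian integration by parts in $\operatorname{tr}(XY)$ yields
$$k\le\mathbb E[a(k\eta+\operatorname{tr}\Sigma)]=k+\mathbb E\|Y\|_F^2/k\le k+1/(4\eta^2).\tag{6}$$

Let $P'$ project onto the orthogonal complement of the span of the range of $XP$ and all vectors multiplied by $X^\top$. It is determined by the transcript, has rank at least $k-Q'$, and satisfies $P'XP=0$.

Conditionally on the transcript, the block of $X$ orthogonal to all left and right queries still has independent $\mathcal N(0,1/k)$ entries. This follows by induction from rotation invariance; see Wu and Fang (2026, Lemma 5.1). Take the trace of $I=\eta\Sigma'+XY$ against $P'$, and integrate by parts in the block $P'X(I-P)$. Dropping the non-positive term gives
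$$k-Q'\le\mathbb E\Big[\operatorname{tr}(P'\Sigma')\Big(\eta+\tfrac1k\operatorname{tr}((I-P)\Sigma)\Big)\Big]\le\mathbb E\big[a\big(k\eta+\operatorname{tr}((I-P)\Sigma)\big)\big].$$
Subtracting this from the upper bound in (6) proves the first claim.

For the other claims, note that $\operatorname{tr}\Sigma=ka+4m/\eta=k(a+1/1500)$. As a function of $X$, the quantity $a$ is $1/(\sqrt k\,\eta^2)$-Lipschitz in the Frobenius norm. The Gaussian Poincaré inequality gives $\operatorname{Var}a\le1/(k^2\eta^4)=o(1)$. Now (6) implies $0.9\le\mathbb Ea\le1.1$ for large $r$, and both claims follow. ∎

**The matrices.** Let $U$ select the first $m$ coordinates of $y\in\mathbb R^{k+4m}$. Define
$$A(p,q,y)=\big(mXy,\ \ m(Uy-p/\sqrt r),\ \ 20(p-q)\big).$$
Call $X$ *good* if its rows have norm at most $2$ and, for every $p$, some $y\in\ker X$ has $Uy=p/\sqrt r$ and $\|y\|\le4\|p\|$. If $X$ is good, then $A$ is admissible.

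The matrix $X$ is good with probability $1-o(1)$. The row bound is a chi-square tail bound. The kernel is distributed as the range of a standard Gaussian matrix $G\in\mathbb R^{(k+4m)\times4m}$. For $n_1\ge n_2$, the singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001). Thus $\|G\|_{\rm op}\le2\sqrt k$ and $\sigma_{\min}(UG)\ge\sqrt m/2$ with probability $1-o(1)$. In that case $y=G(UG)^+p/\sqrt r$ works.

Draw an independent $X$ for each phase, and replace it by the good matrix $0$ if it is not good. Every resulting instance satisfies the assumptions.

**A valid path reveals many approximate null vectors.** Fix a phase and a valid output path. By Lemma 3(iii), the path crosses all $m$ gates of the phase. Let column $K$ of a matrix $W$ be the change in the phase's $y$-block between the first visits to clock values $t_g$ and $t_g+1$, where $g$ is the $K$-th gate.

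By Lemma 3(i), the phase's $p$-block changes over this stretch by $e_K$, up to an error of norm $2\delta$. Lemma 3(ii) then gives
$$\|XW_K\|\le\frac{1.4\sqrt k}m=\frac{1.4}r,\qquad\|\sqrt r\,UW_K-e_K\|\le\frac{1.4}r+2\delta\le\frac14 .$$

Suppose also that $\operatorname{tr}(U\Sigma U^\top)\le20m$. By symmetry, Lemma 5 and Markov's inequality, a Gaussian $X$ satisfies this with probability at least $0.9$.

A matrix with squared Frobenius norm at most $m\alpha^2$ has operator norm at most $2\alpha$ on a subspace of codimension at most $m/4$. Apply this fact to $XW$, to $\sqrt r\,UW-I$ and to $U\Sigma^{1/2}$. We obtain a subspace of $\mathbb R^m$ of dimension at least $m/4$ such that, for $v$ in it and $w=Wv$,
$$\|Xw\|\le\frac{3\|v\|}r,\qquad\|Uw\|\ge\frac{\|v\|}{2\sqrt r},\qquad\|Uw\|^2\le80\,w^\top\Sigma^{-1}w .$$
In particular, $W$ is injective on this subspace. Combining the three bounds gives
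$$\|Xw\|^2\le\frac{2880}{r\eta}\big(\eta^2\|w\|^2+\|Xw\|^2\big).$$
Since $r\eta=6000$, we conclude that $\|Xw\|\le\eta\|w\|$. Jensen's inequality then gives $w^\top\Sigma w\ge\|w\|^2/(2\eta)$. So any projector $P$ whose range contains the columns of $W$ satisfies
$$\operatorname{tr}(P\Sigma)\ge\frac m{8\eta}=\frac k{48000}.\tag{7}$$

**Counting passes.** Suppose an algorithm uses at most $Q$ passes and succeeds with probability at least $2/3$. Under our distribution, some phase receives at most $Q/\Pi$ passes in expectation. With probability at least $1/3$, the algorithm both succeeds and makes at most $3Q/\Pi$ passes in that phase.

Simulate the algorithm with the unmodified Gaussian $X$ in that phase. Abort if it exceeds $3Q/\Pi$ passes there, or $Q$ passes in total. Each pass in the phase takes three products with $X$ or $X^\top$, and the other passes take none. At the end, multiply $X$ by the $m$ columns of $W$, if they are defined. The simulation makes at most $Q'=9Q/\Pi+m$ products, and it follows the true run whenever $X$ is good.

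Thus (7) and $a\ge1/2$ hold together with probability at least $1/3-0.1-o(1)\ge0.2$. Lemma 5 gives
$$\frac{9Q}\Pi+m+\frac1{4\eta^2}\ge\frac k{480000}.$$
Since $m+\eta^{-2}=o(k)$, we have $Q=\Omega(\Pi k)$. By (5), this is $\Omega(Nr/\log r)$. ∎
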